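# Distance Approximation for Group Homomorphisms

Claude

*Autonomous unpublished manuscript*

## Abstract

The test of Blum, Luby and Rubinfeld decides with $O(1/\epsilon)$ queries whether a function $f:G\to H$ between finite groups is a homomorphism or is $\epsilon$-far from every homomorphism. We determine for which ranges $H$ the distance itself can be approximated, to within every additive error $\delta$, with a number of queries that does not depend on $G$. This is possible if and only if $H$ is abelian.

For abelian $H$ we give a non-adaptive algorithm that makes $O(\delta^{-2}\log^5(1/\delta))$ queries. The bound is independent of both groups and is optimal up to the logarithmic factor. For arbitrary finite groups, the same number of queries suffices to approximate the minimum of the distance and $1/2$. The constant $1/2$ is sharp: there are groups for which distinguishing distance $1/2$ from distance $1-o(1)$ takes $\Theta(\log|G|)$ queries.

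## 1 Introduction

Parnas, Ron and Rubinfeld [PRR04] introduced two strengthenings of property testing. A *tolerant tester* must accept inputs that are $\epsilon_1$-close to a property and reject inputs that are $\epsilon_2$-far from it. A *distance approximation algorithm* must estimate the distance to the property. They set as the goal a tester that works for every pair $\epsilon_1<\epsilon_2$, with complexity polynomial in $1/(\epsilon_2-\epsilon_1)$.

One of their first examples is linearity, the problem with which property testing began. The test of [BLR93] checks whether $f(x)f(y)=f(xy)$ for random $x,y$, and it is sound for every pair of finite groups [BCLR08]. Since its queries are uniformly distributed, it is tolerant when $\epsilon_2/\epsilon_1$ exceeds a constant [PRR04, Section 3.2].

This falls short of the goal, and a better analysis of the same test cannot close the gap. Coppersmith found functions between cyclic groups that pass the test with probability $7/9$ and yet are at distance $1-o(1)$ from every homomorphism (see [BCLR08]). Moreover, at large distances the number of nearly closest homomorphisms is unbounded, so they cannot be examined one by one.

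In this paper we show that the goal is attainable, over all finite domains, exactly when the range is abelian. We also find the distance up to which it is attainable for all groups.

### 1.1 Our Results

All groups are finite and known to the algorithm, and we count only queries. Let $\epsilon_{\mathrm{hom}}(f)$ be the distance from $f:G\to H$ to the closest homomorphism.

**Abelian ranges (Theorem 1).** If $H$ is abelian and $G$ is arbitrary, then $\epsilon_{\mathrm{hom}}(f)$ can be approximated to within $\pm\delta$ with $O(\delta^{-2}\log^5(1/\delta))$ non-adaptive queries. This gives a tolerant tester for every pair $\epsilon_1<\epsilon_2$. Already for $H=\mathbb Z_2$, $\Omega(\delta^{-2})$ queries are necessary.

The algorithm rests on a structural result (Theorem 2). Every abelian group $G$ has a random direct summand with $O(\log^3(1/\delta))$ generators such that, for each $f$ with an abelian range, restriction to the summand preserves $\epsilon_{\mathrm{hom}}(f)$ up to $\pm\delta$ with high probability.

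**Arbitrary groups, up to distance $1/2$ (Theorem 3).** For all $G$ and $H$, the quantity $\min\{\epsilon_{\mathrm{hom}}(f),1/2\}$ can be approximated to within $\pm\delta$ with the same number of queries. Hence tolerant testing is possible, with complexity independent of the groups, whenever $\epsilon_1<1/2$.

**The threshold is sharp (Theorem 4).** There are abelian groups $G$ and nilpotent groups $H$ for which distinguishing distance $1/2$ from distance at least $1-|G|^{-1/16}$ requires more than $\frac14\log|G|$ adaptive queries. For constant $\delta$, $O(\log|G|)$ queries always suffice.

**Every non-abelian range is hard (Theorem 5).** For every fixed non-abelian $H$ there is a constant $\delta>0$ for which some domains $G$ require $\Omega(\log\log|G|)$ queries. Together with Theorem 1 this gives the characterization stated above. We do not claim that this growth rate is optimal.

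### 1.2 Techniques

**Choosing the subgroup.** The natural algorithm restricts $f$ to the subgroup generated by a few random elements. It fails even for abelian groups. Let $G=\mathbb Z_4^n\times\mathbb Z_2$ and $H=\mathbb Z_4$, and let $f(x,b)$ be a random element of $\{b,b+2\}$. Every homomorphism agrees with $f$ on about a quarter of $G$. But a few random elements typically generate a free $\mathbb Z_4$-module. There the map $(x,b)\mapsto b$ lifts to $\mathbb Z_4$, and the agreement is about one half. We therefore use a random *direct summand* that also samples the elements of each small order.

**Extending a local homomorphism.** The main task is to show that a homomorphism on the summand extends to one with nearly the same agreement on $G$. We pass to the character groups, where restriction acts as a hash function on the Fourier coefficients of $f$. A local homomorphism selects some of the large coefficients. Since the hash rarely creates false linear relations, the selected coefficients satisfy almost all the relations that a homomorphism would satisfy.

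A gluing lemma, which needs relations among only $O(\log(1/\delta))$ elements, turns these coefficients into a homomorphism on a subgroup of small index. The same lemma, applied modulo each small prime power, removes the obstructions to extending it.

**Lower bounds.** For non-abelian ranges, the obstructions to extending or lifting a homomorphism need not be visible locally. We encode in them membership in a rank-metric code (Theorem 4) or in a small-bias set (Theorem 5).

### 1.3 Related Work

**Linearity at large distances.** Tests for maps $\mathbb F_q^n\to\mathbb F_q$ were analyzed at all distances in [BCH+96, Kiw03]. Tolerant linearity testing under non-uniform distributions is studied in [KS09]. For maps $\mathbb F_2^n\to\mathbb F_2^m$, the acceptance probability of the BLR test is polynomially related to the best agreement with an affine map [Sam07, GGMT25], which does not give an additive estimate.

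The closest work is by Mittal and Roy [MR25]. They give tests whose acceptance probability bounds the best agreement from both sides, and they point out the connection to distance approximation. Their results cover particular families, including pairs of cyclic groups and maps from any group to $\mathbb Z_p$. To our knowledge, no bound independent of the groups was known for all abelian pairs.

**List decoding.** Local list decoders for homomorphisms were given in [GL89, GKS06, DGKS08, BBW18]. They require the agreement with $f$ to exceed the largest agreement between two distinct homomorphisms. Theorem 1 has no such restriction. Theorem 3 combines the Goldreich–Levin method [GL89] with the self-corrector of [BLR93].

**Testing versus distance approximation.** Testability implies distance approximation for dense graphs [FN07, CS26]. It also does so for affine-invariant properties over a fixed field and range, by restriction to a random subspace [HL13]. The implication fails in general [FF06], and Theorems 4 and 5 show that it fails for homomorphisms.

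We borrow the view of restriction as Fourier hashing from work such as [GOS+11]. Our final sampling step follows the skeleton argument of [PRR04, Lemma 13].

### 1.4 Organization

- **Section 2:** Definitions.
- **Section 3:** Self-correction and two simple bounds.
- **Section 4:** The algorithm for abelian ranges.
- **Section 5:** The algorithm for arbitrary groups.
- **Section 6:** The lower bounds.

## 2 Definition of Problems

Logarithms are to base 2. We assume that $\delta\le 1/2$ and that $1/\delta$ is an integer. A *randomized function* $f:G\to H$ assigns to each $x\in G$ a distribution on $H$, and each evaluation draws from it independently. Ordinary functions are a special case.

**Definition 1 (Agreement and Distance)** *For a subgroup $K\le G$ and a homomorphism $\varphi$ defined on $K$, let*
$$\mathrm{agr}_K(f,\varphi)=\Pr_{x\in K}[f(x)=\varphi(x)],\qquad \mathrm{agr}_K(f)=\max_{\varphi\in \mathrm{Hom}(K,H)}\mathrm{agr}_K(f,\varphi).$$
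*The distance of $f$ to the homomorphisms is $\epsilon_{\mathrm{hom}}(f)=1-\mathrm{agr}_G(f)$.*

**Definition 2 (Approximation)** *An algorithm $\delta$-approximates a quantity if, given query access to $f$, it outputs with probability at least $2/3$ a number within $\delta$ of that quantity. It is non-adaptive if its queries do not depend on earlier answers.*

A $\delta$-approximation of $\epsilon_{\mathrm{hom}}$ yields an $(\epsilon_1,\epsilon_2)$-tolerant tester whenever $\epsilon_2-\epsilon_1>2\delta$.

## 3 General Observations

### 3.1 Self-Correction

We need the analysis of [BLR93, BCLR08] for randomized functions. The usual proof applies, and we include it.

**Lemma 1** *Let $g:G\to H$ be a randomized function with $\Pr_{x,y}[g(x)g(y)\ne g(xy)]=\eta<1/6$. Then there is a homomorphism $\varphi$ such that $\Pr_v[g(xv)g(v)^{-1}=\varphi(x)]\ge 1-2\eta$ for every $x$, and $\Pr_x[g(x)\neq\varphi(x)]\le3\eta$.*

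**Proof:** Fix $x$ and choose $v,w$ uniformly. With probability at least $1-2\eta$ we have both $g(v)g(v^{-1}w)=g(w)$ and $g(xv)g(v^{-1}w)=g(xw)$, where the two equations share one evaluation at $v^{-1}w$. In that case $g(xv)g(v)^{-1}=g(xw)g(w)^{-1}$. Thus $g(xv)g(v)^{-1}$ has collision probability at least $1-2\eta$, so it takes some value $\varphi(x)$ with at least this probability.

Now fix $x,y$ and evaluate $g$ at $v$, $yv$ and $xyv$. With probability at least $1-6\eta>0$, the three quotients of these values equal $\varphi(x)$, $\varphi(y)$ and $\varphi(xy)$. Hence $\varphi(xy)=\varphi(x)\varphi(y)$. The last statement follows from a union bound. ■

### 3.2 Two Simple Bounds

**Claim 2** *For all nontrivial $G$ and all $H$, $\epsilon_{\mathrm{hom}}(f)$ can be $\delta$-approximated with $O(\delta^{-2}\log|G|)$ queries.*

**Proof:** Consider the sets $\{x:f(x)=\varphi(x)\}$ for $\varphi\in\mathrm{Hom}(G,H)$. If they shatter $x_1,\dots,x_k$, then $x_i\notin\langle x_1,\dots,x_{i-1}\rangle$ for every $i$. So their VC dimension is at most $\log|G|$. A uniform sample of size $O(d/\delta^2)$ estimates the measures of all sets in a class of VC dimension at most $d$ to within $\delta$, with probability at least $2/3$ [Tal94]. ■

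**Claim 3** *For $G=\mathbb Z_2^n$, $H=\mathbb Z_2$, small $\delta$ and sufficiently large $n$, every $\delta$-approximation of $\epsilon_{\mathrm{hom}}$ makes $\Omega(\delta^{-2})$ queries.*

**Proof:** Let the values of $f$ be independent bits with mean $p\in\{1/8,\,1/8+3\delta\}$. With high probability $\epsilon_{\mathrm{hom}}(f)=p\pm o(1)$. The algorithm therefore distinguishes two coins whose biases differ by $3\delta$. ■

## 4 Distance Approximation for Abelian Ranges

**Theorem 1** *For every finite group $G$ and finite abelian group $H$, there is a non-adaptive algorithm that $\delta$-approximates $\epsilon_{\mathrm{hom}}(f)$ with $O(\delta^{-2}\log^5(1/\delta))$ queries. The implied constant is absolute.*

Every homomorphism to $H$ factors through $G/[G,G]$. We may regard $f$ as a randomized function on this quotient, evaluated by querying a uniform element of the given coset. This preserves all agreements. **For the rest of the section, $G$ is abelian and $f$ is randomized.** Abelian groups, including character groups, are written additively.

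We use the parameters
$$J=\frac4\delta,\quad \tau=\Big(\frac{\delta}{800}\Big)^2,\quad L=\frac{8J}{\delta\tau^2},\quad r=\lceil4\log L\rceil+3,\quad \ell=3(r+2),\quad t=\lceil 6\ell\log L\rceil .$$
Thus $t=O(\log^2(1/\delta))$. Let $\mathcal E$ consist of $0$ and the prime powers in $[2,J]$, so that $|\mathcal E|\le J$. Write $G[e]=\{x\in G:ex=0\}$. In particular $G[0]=G$.

### 4.1 The Random Summand

Fix a decomposition of $G$ into cyclic groups of prime-power order, called *factors*.

**Definition 3 (The Random Summand)** *Mark the following factors, breaking ties arbitrarily and marking all candidates when there are fewer than $t$:*

- *for each prime $p$, the $t$ largest factors whose order is a power of $p$;*
- *for each nonzero $e\in\mathcal E$, the $t$ smallest factors whose order is divisible by $e$.*

*Let $G_0$ be the sum of the marked factors and $G_1$ the sum of the others. Choose $\rho\in\mathrm{Hom}(G_0,G_1)$ uniformly, and let $K=\{v+\rho(v):v\in G_0\}$.*

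We always have $G=K\oplus G_1$ and $K\cong G_0$. At most $t(1+\log J)$ factors are marked for each prime. Hence $K$ is generated by $O(\log^3(1/\delta))$ elements.

**Lemma 4**

1. *Let $e\in\mathcal E$ and let $\gamma$ be a character of $G$ that is nontrivial on $G[e]$. Then $\gamma$ is trivial on $K[e]$ with probability at most $2^{-t}$.*
2. *Choose $K$ and then three independent uniform elements of $K$. The resulting triple is within total variation distance $2^{4-t}$ of uniform on $G^3$.*

**Proof:** For the first item, note that $K[e]=\{v+\rho(v):v\in G_0[e]\}$. If $\gamma$ is trivial on $G_1[e]$, then it is nontrivial on $G_0[e]$, and so on $K[e]$. Otherwise $\gamma$ is nontrivial on $C[e]$ for some unmarked factor $C$, of order a power of a prime $p$.

There are $t$ marked factors $C_1,\dots,C_t$, each with a homomorphism to $C$ that maps $C_i[e]$ onto $C[e]$. If $e=0$, take the $t$ largest factors of $p$-power order, which surject onto $C$. If $e\neq0$, let $e'=\min\{e,|C|\}$ and take the $t$ smallest factors of order divisible by $e'$. These embed in $C$, and an embedding maps $C_i[e']$ onto $C[e']=C[e]$.

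Taking subset sums of these $t$ maps shows that the homomorphism $\rho\mapsto(\gamma\circ\rho)|_{G_0[e]}$ has at least $2^t$ values. The character $\gamma$ is trivial on $K[e]$ for at most one of them.

For the second item, write the three elements as $v_a+\rho(v_a)$ with $v_1,v_2,v_3$ uniform in $G_0$. For a prime $p$ dividing $|G_1|$, take the coordinates of the $v_a$ in the $t$ largest factors of $p$-power order, and reduce them modulo $p$. This gives a uniform $3\times t$ matrix over $\mathbb F_p$, whose rank is less than 3 with probability at most $p^{3-t}$.

If the rank is 3, then evaluation at $(v_1,v_2,v_3)$ maps $\mathrm{Hom}(G_0,C)$ onto $C^3$ for each unmarked factor $C$ of $p$-power order. If this holds for all $p$, then $(\rho(v_a))_a$ is uniform in $G_1^3$ given the $v_a$. Finally, $\sum_p p^{3-t}\le2^{4-t}$. ■

### 4.2 A Gluing Lemma

In this subsection $X$ and $Y$ are arbitrary finite abelian groups. A subgroup of $X\times Y$ is a *partial graph* if it contains no element $(0,\gamma)$ with $\gamma\ne0$. It is then the graph of a homomorphism from a subgroup of $X$ to $Y$.

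**Definition 4 (Combinations and Violations)** *The random combination of a block $(s,s',s_1,\dots,s_r)$ of elements of $X\times Y$ is*
$$s-s'+\sum_{i=1}^r u_is_i,$$
*where the $u_i$ are independent uniform integers modulo $|X||Y|$. For an $\ell$-tuple $\mathbf s$, viewed as three blocks, let $R(\mathbf s)$ be the sum of independent random combinations of the blocks. For a distribution $\lambda$ on $X\times Y$, let*
$$\mathrm{viol}(\lambda)=|X|\cdot\Pr_{\mathbf s\sim\lambda^\ell}\big[R(\mathbf s)\in\{0\}\times(Y\setminus\{0\})\big].$$

For $Z\subseteq X$ we write $\lambda(Z)$ for $\lambda(Z\times Y)$, and $\lambda_Z$ for $\lambda$ conditioned on $Z\times Y$.

**Lemma 5** *Suppose that $\lambda(\{\chi\})\le L/|X|$ for every $\chi\in X$, and that $\mathrm{viol}(\lambda)\le L^{-4\ell}$. Then some partial graph $\Gamma$ has $\lambda(\Gamma)\ge1-2/L$.*

**Proof:** We build a random combination whose first coordinate is nearly uniform on a subgroup, and then apply Lemma 1.

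*Two subgroups.* Choose $\Lambda_0\le X$ to maximize $\lambda(\Lambda_0)\sqrt{[X:\Lambda_0]}$, and let $I=[X:\Lambda_0]$. Comparison with $X$ gives $\lambda(\Lambda_0)\ge I^{-1/2}$, while the hypothesis gives $\lambda(\Lambda_0)\le L/I$. Together with maximality, this has three consequences:

- $I\le L^2$ and $\lambda(\Lambda_0)\ge1/L$.
- The first coordinate of $\lambda_{\Lambda_0}$ has density at most $L$ with respect to the uniform distribution on $\Lambda_0$.
- Every proper subgroup of $\Lambda_0$ has $\lambda_{\Lambda_0}$-measure at most $2^{-1/2}$.

Call a coset of $\Lambda_0$ *popular* if its measure is at least $L^{-3}$. Let $\Lambda\ge\Lambda_0$ be generated by the popular cosets. Then $\lambda(\Lambda)\ge1-1/L$. Choose popular cosets $Z_1,\dots,Z_j$, with $j\le2\log L$, that generate $\Lambda/\Lambda_0$.

*A nearly uniform combination.* Draw independently $s_i\sim\lambda_{Z_i}$ for $i\le j$, then $s_{j+1}\sim\lambda_\Lambda$, and $s,s',s_{j+2},\dots,s_r\sim\lambda_{\Lambda_0}$. Let $T$ be the random combination of this block.

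Consider the first coordinate of $s-s'+\sum_{i>j+1}u_is_i$. Its Fourier coefficient at a character $\xi$ of $\Lambda_0$ is
$$|\mathbb E\,\xi(\chi)|^2\cdot\Pr[\xi(\chi)=1]^{\,r-j-1},$$
where $\chi$ is the first coordinate of a sample from $\lambda_{\Lambda_0}$. By Parseval's identity, these coefficients sum over nontrivial $\xi$ to at most $L\cdot2^{-(r-j-1)/2}\le1/2$. So this coordinate has density in $[1/2,3/2]$ on $\Lambda_0$.

The remaining part of $T$ is independent of this one. Its first coordinate lies in $\Lambda$ and is uniform modulo $\Lambda_0$. Hence the first coordinate of $T$ has density in $[1/2,3/2]$ on $\Lambda$.

*Self-correction.* Define a randomized function $g:\Lambda\to Y$ by letting $g(\chi)$ be the second coordinate of $T$, conditioned on the first being $\chi$. Let $\eta=\Pr[g(\chi)+g(\chi')\ne g(\chi+\chi')]$ for uniform $\chi,\chi'\in\Lambda$. For independent copies $T,T',T''$,
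$$\frac{\eta}{8|\Lambda|}\le\Pr\big[T+T'-T''\in\{0\}\times(Y\setminus\{0\})\big]\le\frac{L^{3\ell}\,\mathrm{viol}(\lambda)}{|X|}.$$
The first inequality uses the lower bound on the density. The second holds because $-T''$ is distributed as $T''$, and each conditional distribution used above is pointwise at most $L^3\lambda$.

Thus $\eta\le8L^{-\ell}\le1/(9L)$. Lemma 1 gives a homomorphism $\Lambda\to Y$ whose graph $\Gamma$ satisfies $\Pr[T\notin\Gamma]\le\frac32\cdot3\eta$.

If $s_{j+1}\notin\Gamma$, then $T\notin\Gamma$ with probability at least $1/2$ over $u_{j+1}$, whatever the other choices are. Therefore $\lambda_\Lambda(\Gamma)\ge1-9\eta\ge1-1/L$, and $\lambda(\Gamma)\ge1-2/L$. ■

### 4.3 Restriction Preserves the Distance

**Theorem 2** *Let $G,H$ be finite abelian groups, let $f:G\to H$ be a randomized function, and let $K$ be the random summand. With probability at least $0.97$ both of the following hold.*

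1. *Every $\psi\in\mathrm{Hom}(K,H)$ has an extension $\varphi\in\mathrm{Hom}(G,H)$ with $|\mathrm{agr}_G(f,\varphi)-\mathrm{agr}_K(f,\psi)|\le\delta$.*
2. *$|\mathrm{agr}_K(f)-\mathrm{agr}_G(f)|\le\delta$.*

We first express agreement in Fourier terms and prove two claims about $K$.

Let $X$ and $Y$ be the character groups of $H$ and $G$, respectively. Let $K^\perp\le Y$ consist of the characters that are trivial on $K$. We use three standard facts.

- The map sending $\varphi$ to $\theta:\chi\mapsto\chi\circ\varphi$ is a bijection from $\mathrm{Hom}(G,H)$ to $\mathrm{Hom}(X,Y)$. We call $\theta$ the *dual* of $\varphi$.
- A character of $G$ lies in $eY$ exactly when it is trivial on $G[e]$.
- Since $K$ is a direct summand of $G$, $K^\perp$ is a direct summand of $Y$. In particular, $K^\perp\cap eY=eK^\perp$.

Define
$$W(\chi,\gamma)=\mathbb E_{x\in G}\big[\chi(f(x))\,\overline{\gamma(x)}\big].$$
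Then $\sum_\gamma|W(\chi,\gamma)|^2\le1$ for each $\chi$. If $\theta$ is the dual of $\varphi$, orthogonality of characters gives
$$\mathrm{agr}_G(f,\varphi)=\mathbb E_\chi W(\chi,\theta(\chi)),\qquad \mathrm{agr}_K(f,\varphi)=\mathbb E_\chi\sum_{\gamma\in\theta(\chi)+K^\perp}W(\chi,\gamma).\tag{1}$$

Call $(\chi,\gamma)$ *heavy* if $|W(\chi,\gamma)|\ge\tau$, and *light* otherwise. Each $\chi$ belongs to at most $\tau^{-2}$ heavy pairs. Let $\nu$ be the measure on $X\times Y$ that gives weight $1/|X|$ to each heavy pair. Its total mass is at most $\tau^{-2}$, and it does not depend on $K$.

Let $m_K(\chi)$ be the maximum, over the cosets of $K^\perp$, of the absolute value of the sum of the light coefficients $W(\chi,\gamma)$ with $\gamma$ in the coset.

**Claim 6** *With probability at least $0.99$, $\mathbb E_\chi m_K(\chi)\le\delta/4$.*

**Proof:** Fix $\chi$, and let $h=\sum_\gamma W(\chi,\gamma)\gamma$, summed over the light pairs. The heavy coefficients have total absolute value at most $1/\tau$, so $\|h\|_\infty\le2/\tau$. The coset sums above are the Fourier coefficients of $h|_K$. Hence
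$$m_K(\chi)^4\le\mathbb E_{x,y,z\in K}\big[h(x)h(y)\overline{h(z)h(x+y-z)}\big].$$
The same average over $G$ is the sum of $|W(\chi,\gamma)|^4$ over the light pairs, which is at most $\tau^2$. By Lemma 4(2),
$$\mathbb E_K\,m_K(\chi)^4\le\tau^2+2^{5-t}(2/\tau)^4\le2\tau^2.$$
So $\mathbb E_K\mathbb E_\chi m_K(\chi)\le2\sqrt\tau=\delta/400$, and Markov's inequality applies. ■

For $e\in\mathcal E$, call $(\chi,\gamma)$ *$e$-hidden* if $\chi\in eX$, $\gamma\notin eY$, and $\gamma$ is trivial on $K[e]$. Put
$$V_e(K)=[X:eX]\sum_{\mathbf s}\nu^\ell(\mathbf s)\Pr[R(\mathbf s)\text{ is $e$-hidden}].$$

**Claim 7** *With probability at least $0.99$, $V_e(K)\le100J\,2^{-t}\tau^{-2\ell}$ for all $e\in\mathcal E$.*

**Proof:** The first entry of $\mathbf s$ appears in $R(\mathbf s)$ with coefficient 1. Fix the other entries and all coefficients. The condition $\chi\in eX$ then confines the first coordinate of that entry to one coset of $eX$, a set of $\nu$-mass at most $\tau^{-2}/[X:eX]$. The other entries have total mass at most $\tau^{-2(\ell-1)}$.

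By Lemma 4(1), a fixed $\gamma\notin eY$ is trivial on $K[e]$ with probability at most $2^{-t}$. Thus $\mathbb E_KV_e(K)\le2^{-t}\tau^{-2\ell}$. Apply Markov's inequality and a union bound over $\mathcal E$. ■

Neither claim refers to a particular homomorphism. This is what lets us treat all of $\mathrm{Hom}(K,H)$ at once.

**Proof of Theorem 2:** Fix $K$ satisfying both claims, and fix $\psi\in\mathrm{Hom}(K,H)$. Since $K$ is a summand, $\psi$ has some extension to $G$. Let $\theta$ be the dual of this extension, and consider the subgroup
$$M=\{(\chi,\gamma):\gamma-\theta(\chi)\in K^\perp\}\le X\times Y.$$
It suffices to find $\theta'\in\mathrm{Hom}(X,Y)$ such that
$$\mathrm{graph}(\theta')\subseteq M\qquad\text{and}\qquad\nu\big(M\setminus\mathrm{graph}(\theta')\big)\le\delta/2.\tag{2}$$
Indeed, let $\varphi$ have dual $\theta'$. The first condition says that $\varphi|_K=\psi$. In (1), the heavy contributions to $\mathrm{agr}_K(f,\varphi)$ and $\mathrm{agr}_G(f,\varphi)$ then differ by at most $\delta/2$. The light contributions have absolute value at most $\delta/4$ and $\tau$, respectively. The total difference is at most $\delta$.

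If $\nu(M)\le\delta/2$, take $\theta'=\theta$. Assume from now on that $\nu(M)>\delta/2$.

*Gluing modulo each $e$.* Let $\lambda=\nu|_M/\nu(M)$, and let $\lambda^{(e)}$ be its image in $(X/eX)\times(Y/eY)$. The first coordinate of $\lambda^{(e)}$ has density at most $2\tau^{-2}/\delta\le L$.

Suppose that $(\chi,\gamma)\in M$ and $\chi\in eX$. Then $\gamma\in eY+K^\perp$, so $\gamma$ is trivial on $K[e]$. If in addition $\gamma\notin eY$, the pair is $e$-hidden. Since $M$ is a subgroup, $R(\mathbf s)\in M$ whenever all entries of $\mathbf s$ lie in $M$. It follows that
$$\mathrm{viol}(\lambda^{(e)})\le(2/\delta)^\ell\,V_e(K)\le L^{\ell+1}2^{-t}\le L^{-4\ell}.$$

Lemma 5 gives a partial graph $\Gamma_e\le(X/eX)\times(Y/eY)$ with $\lambda^{(e)}(\Gamma_e)\ge1-2/L$. Let $\Gamma$ be the intersection of $M$ with the preimages of all the $\Gamma_e$, $e\in\mathcal E$. Then
$$\nu(M\setminus\Gamma)\le\tau^{-2}\cdot 2J/L=\delta/4.$$
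Because $0\in\mathcal E$, the subgroup $\Gamma$ is the graph of a homomorphism $\sigma:\Lambda\to Y$ for some $\Lambda\le X$. Moreover $|\Lambda|/|X|\ge\nu(\Gamma)\ge\delta/4$, so $[X:\Lambda]\le J$.

*Extension to $X$.* Let $\kappa=\sigma-\theta|_\Lambda$. It maps $\Lambda$ into $K^\perp$, because $\Gamma\subseteq M$. Write $X/\Lambda$ as a direct sum of cyclic groups of prime-power orders $e_i$, generated by the images of elements $\chi_i\in X$. Each $e_i$ is at most $J$, so $e_i\in\mathcal E$.

The pair $(e_i\chi_i,\sigma(e_i\chi_i))$ lies in $\Gamma$, and its first coordinate vanishes modulo $e_iX$. Since $\Gamma_{e_i}$ is a partial graph, $\sigma(e_i\chi_i)\in e_iY$. Therefore
$$\kappa(e_i\chi_i)\in K^\perp\cap e_iY=e_iK^\perp .$$
Choose $\gamma_i\in K^\perp$ with $e_i\gamma_i=\kappa(e_i\chi_i)$. The group $X$ is obtained from $\Lambda$ by adjoining the $\chi_i$, subject only to the relations that specify $e_i\chi_i\in\Lambda$. So setting $\kappa(\chi_i)=\gamma_i$ extends $\kappa$ to a homomorphism $X\to K^\perp$.

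Now $\theta'=\theta+\kappa$ satisfies $\Gamma\subseteq\mathrm{graph}(\theta')\subseteq M$. This gives (2) and proves the first item.

*The second item.* The first item implies $\mathrm{agr}_K(f)\le\mathrm{agr}_G(f)+\delta$. For the other direction, let $\varphi^*$ attain $\mathrm{agr}_G(f)$. Lemma 4(2), applied to two of the three elements, gives
$$\mathbb E_K\big(\mathrm{agr}_K(f,\varphi^*)-\mathrm{agr}_G(f,\varphi^*)\big)^2\le2^{5-t}\le\delta^2/100 .$$
So $\mathrm{agr}_K(f)\ge\mathrm{agr}_G(f)-\delta$ with probability at least $0.99$. ■

### 4.4 The Distance Approximation Algorithm

Although $K$ has few generators, both $K$ and $\mathrm{Hom}(K,H)$ may be arbitrarily large. We show that a small uniform sample from $K$ still suffices.

**Algorithm 1 (Approximation of the distance, abelian range)**

1. Choose the random summand $K$.
2. Choose $x_1,\dots,x_m\in K$ uniformly and independently, with $m$ as in Lemma 8. Query $y_i=f(x_i)$.
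3. Let $\hat a=\max_{\psi\in\mathrm{Hom}(K,H)}\frac1m|\{i:y_i=\psi(x_i)\}|$, and output $1-\hat a$.

**Lemma 8** *If $K$ is generated by $d\ge1$ elements, then for a suitable $m=O(\delta^{-2}d\log(1/\delta)\log(d/\delta))$ we have $|\hat a-\mathrm{agr}_K(f)|\le\delta$ with probability at least $0.97$.*

**Proof:** Hoeffding's inequality for an optimal $\psi$ gives $\hat a\ge\mathrm{agr}_K(f)-\delta$ with probability at least $0.99$. We turn to the upper bound.

Let $k=\lceil(d+1)\log J\rceil+7$ and $k'=k+\lceil\log J\rceil$. Call a $k$-subset of $[m]$ *degenerate* if the corresponding $x_i$ generate a subgroup of index greater than $J$. By Hermite normal form, $\mathbb Z^d$ has at most $n^d$ subgroups of index $n$, and hence so does $K$. A fixed subset is therefore degenerate with probability at most
$$\sum_{n>J}n^{d-k}\le J^{d+1-k}\le(\delta/2)^k/100.$$
With probability at least $0.99$, the fraction of degenerate subsets is less than $(\delta/2)^k$.

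For $S\subseteq[m]$, let $\Gamma_S\le K\times H$ be generated by the pairs $(x_i,y_i)$, $i\in S$. Let $\mu$ be the distribution of one pair. The pairs outside $S$ are independent of $\Gamma_S$. Take $m=\Theta(\delta^{-2}k'\log(k'/\delta))$ with a large enough constant. By Hoeffding's inequality and a union bound over at most $(m+1)^{k'}$ sets, the following holds with probability at least $0.99$: for every $S$ of size at most $k'$, the group $\Gamma_S$ contains at most $(\mu(\Gamma_S)+\delta)m$ of the sampled pairs.

Assume both events. Fix $\psi$ and let $I=\{i:y_i=\psi(x_i)\}$. We show that $|I|/m\le\mathrm{agr}_K(f,\psi)+\delta$, and may assume $|I|\ge\delta m\ge2k$.

At least a $(\delta/2)^k$ fraction of all $k$-subsets lie in $I$, so one of them is not degenerate. Adding at most $\log J$ indices gives a set $S\subseteq I$ for which $\{x_i\}_{i\in S}$ generates $\langle x_i:i\in I\rangle$. Then $\Gamma_S$ lies in the graph of $\psi$ and contains every pair indexed by $I$. Hence $|I|/m\le\mu(\Gamma_S)+\delta\le\mathrm{agr}_K(f,\psi)+\delta$. ■

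**Proof of Theorem 1:** By Theorem 2 and Lemma 8, Algorithm 1 has error at most $2\delta$ with probability at least $0.94$. It is non-adaptive. Since $d=O(\log^3(1/\delta))$, it makes $O(\delta^{-2}\log^5(1/\delta))$ queries. Run it with $\delta/2$ in place of $\delta$. ■

## 5 Distance Approximation for Arbitrary Groups

**Theorem 3** *For all finite groups $G$ and $H$, there is a non-adaptive algorithm that $\delta$-approximates $\min\{\epsilon_{\mathrm{hom}}(f),1/2\}$ with $O(\delta^{-2}\log^5(1/\delta))$ queries. The implied constant is absolute.*

For a tuple $x=(x_1,\dots,x_b)$ of group elements and a nonempty $S\subseteq[b]$, let $x_S$ be the product of the $x_i$, $i\in S$, in increasing order. If $x$ is uniform, then the $x_S$ are uniform and pairwise independent. Indeed, for $i\in S\setminus S'$, the product $x_S$ remains uniform when all coordinates other than $x_i$ are fixed.

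Let $b$ be the least integer with $2^b-1\ge10^4/\delta^2$. Let $w=\lceil\ln(100b)/\delta\rceil$, and let $k=\Theta(b\log w)=O(\log^2(1/\delta))$ with a large enough constant.

**Algorithm 2 (Approximation of the distance, up to $1/2$)**

1. Choose $x\in G^b$ and $z_1,\dots,z_w\in G$ uniformly. A *guess* is a tuple $a\in H^b$ with $a_i\in\{f(x_iz_j)f(z_j)^{-1}:j\in[w]\}$ for every $i$. Define $g_a(y)$ to be a most frequent value of $a_S^{-1}f(x_Sy)$ over nonempty $S$, with ties broken by a fixed rule.
2. Choose $k$ uniform pairs $(y,y')$. Keep the guesses for which $g_a(y)g_a(y')\ne g_a(yy')$ on at most $k/20$ pairs.
3. Repeat the following $k$ times. Choose $y\in G^b$ and $v_1,\dots,v_k\in G$ uniformly. For each kept guess $a$ and each $i$, let $c_i$ be a most frequent value of $g_a(y_iv_j)g_a(v_j)^{-1}$ over $j$. Record for $a$ the fraction of nonempty $S$ with $f(y_S)=c_S$.
4. Let $\hat a$ be the maximum of $1/2$ and the medians of the values recorded for the kept guesses. Output $1-\hat a$.

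**Proof of Theorem 3:** One batch of $2^b-1$ queries determines $g_a(y)$ for all guesses $a$. The queries are therefore non-adaptive, and their number is $O(k^2b\,2^b+bw)=O(\delta^{-2}\log^5(1/\delta))$.

Condition on Step 1. There are at most $w^b$ guesses. Let $\eta_a$ be the probability that $g_a$ fails the check in Step 2 on a random pair. When $\eta_a\le1/10$, let $\varphi_a$ be the homomorphism given by Lemma 1. By Hoeffding's inequality and union bounds, the following all hold with probability at least $0.9$.

- Every kept guess has $\eta_a\le1/10$, and every guess with $\eta_a\le3/100$ is kept.
- In Step 3, $c_i=\varphi_a(y_i)$ always, and hence $c_S=\varphi_a(y_S)$. Here each vote is correct with probability at least $4/5$.
- The median for each kept guess is within $\delta$ of $\mathrm{agr}_G(f,\varphi_a)$. Here $\varphi_a$ is independent of the tuples $y$. By Chebyshev's inequality, its agreement with $f$ on the points $y_S$ of one repetition is this accurate with probability at least $0.9$.

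These events imply $1/2\le\hat a\le\max\{\mathrm{agr}_G(f),1/2\}+\delta$. This settles the case $\mathrm{agr}_G(f)\le1/2+\delta$.

Otherwise let $\varphi$ be an optimal homomorphism and put $a=(\varphi(x_i))_i$. For each $i$ and $j$, $f$ agrees with $\varphi$ at both $z_j$ and $x_iz_j$ with probability at least $2\delta$ over $z_j$. So $a$ is a guess with probability at least $0.99$.

For every $y$, Chebyshev's inequality gives $\Pr_x[g_a(y)\ne\varphi(y)]\le10^{-4}$. With probability at least $0.99$, therefore, $g_a$ is $0.01$-close to $\varphi$. Then $\eta_a\le3/100$ and $\varphi_a=\varphi$. The guess $a$ is kept, and $\hat a\ge\mathrm{agr}_G(f)-\delta$. ■

## 6 Lower Bounds for Non-Abelian Ranges

Both lower bounds hold for adaptive algorithms with two-sided error.

### 6.1 The Threshold at Distance $1/2$

**Theorem 4** *Let $n$ be a positive multiple of 8 and let $G=\mathbb Z_{2^n}\times\mathbb Z_2^n$. There is a finite group $H$ of nilpotency class 2 such that distinguishing $\epsilon_{\mathrm{hom}}(f)=1/2$ from $\epsilon_{\mathrm{hom}}(f)\ge1-|G|^{-1/16}$ requires more than $\frac14\log|G|$ queries.*

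**Proof:** Identify $\mathbb Z_2^n$ with the field $F=\mathbb F_{2^n}$, and let $k=n/2=\frac14\log|G|$. Let $\mathcal B$ be the additive group of the $\mathbb F_2$-linear maps $x\mapsto\sum_{i<k}c_ix^{2^i}$, with $c_i\in F$. This is the rank-metric code of [Del78, Gab85].

A nonzero map in $\mathcal B$ has at most $2^{k-1}$ roots. Hence evaluation at any $k$ linearly independent points is a bijection from $\mathcal B$ to $F^k$. Consequently, $k$ adaptive queries to a linear map $B:F\to F$ have the same distribution of answers whether $B$ is uniform in $\mathcal B$ or uniform among all linear maps.

*The construction.* Let $Q=\mathcal B\times\mathbb Z_{2^n}$ act on $F^3$ by
$$(B',j)\cdot(x,y,z)=(x,\;y,\;z+B'(x)+jy).$$
Let $H=(F^3\rtimes Q)\times\mathbb Z_3$. All commutators lie in the central subgroup $\{(0,0,z)\}$, so $H$ has class 2. The elements $(0,a)\in Q$ with $a$ even are also central.

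For a linear map $B$ and even $a$, define
$$f_B(a,x)=\big((x,B(x),0),\,(0,a)\big)\in F^3\rtimes Q.$$
For odd $a$, let $f_B(a,x)$ be a fixed generator of $\mathbb Z_3$. No homomorphism takes this value, because $G$ is a 2-group. A query to $f_B$ can be answered with one query to $B$.

*The case $B\in\mathcal B$.* The element $(B,1)\in Q$ fixes every $(x,B(x),0)$. Hence
$$(a,x)\mapsto\big((x,B(x),0),\,a\cdot(B,1)\big)$$
is a homomorphism. It agrees with $f_B$ for all even $a$, so $\epsilon_{\mathrm{hom}}(f_B)=1/2$.

*The case of uniform $B$.* There are $2^{n^2/2}$ maps in $\mathcal B$, and at most $2^{n^2/4}$ linear maps of rank at most $n/8$. So with probability at least $1-2^{-n^2/4}$, the rank of $B-B'$ exceeds $n/8$ for every $B'\in\mathcal B$. Assume this. Let $\varphi$ be any homomorphism, and let $(B',j)$ be the $Q$-component of $\varphi(1,0)$. Suppose that $\varphi(a,x)=f_B(a,x)$, so that $a$ is even.

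If $j$ is odd, we use that $\varphi(a,x)$ commutes with $\varphi(1,0)$. It follows that $(B',j)$ fixes $(x,B(x),0)$, which means that $B'(x)=B(x)$. This holds for at most a $2^{-n/8}$ fraction of the $x$.

If $j$ is even, we compare the $\mathbb Z_{2^n}$-components. They give $a=aj+c$, where $c$ is the component of $\varphi(0,x)$ and so $2c=0$. Thus $2a(1-j)=0$, and hence $2a=0$. This holds for a $2^{1-n}$ fraction of the $a$.

In both cases $\mathrm{agr}_G(f_B,\varphi)\le2^{-n/8}=|G|^{-1/16}$. ■

### 6.2 Every Non-Abelian Range

**Theorem 5** *Let $H$ be a finite non-abelian group and let $\delta=1/(3|H|^3)$. There are a constant $c_H>0$ and arbitrarily large finite groups $G$ for which every $\delta$-approximation of $\epsilon_{\mathrm{hom}}$ makes at least $c_H\log\log|G|$ queries.*

In this subsection implied constants may depend on $H$, and $n\to\infty$. Let $P$ be a minimal non-abelian subgroup of $H$. By the theorem of Miller and Moreno [MM03], one of the following holds.

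- **(a)** $P$ is a $p$-group, and its commutator subgroup $N$ is central and has order $p$.
- **(b)** $P=N\rtimes A$, where $N$ is an abelian minimal normal subgroup and $A$ is cyclic of order a power of a prime $q$.

In both cases let $\pi:P\to A=P/N$ be the quotient map. The group $A$ is abelian. Let $C=\mathbb Z_{|A|}^{2n}$. For a list $\mathcal L$ of homomorphisms from $C$ to $A$, define
$$G_{\mathcal L}=\big\{(c,(y_\beta)_{\beta\in\mathcal L})\in C\times P^{\mathcal L}:\ \pi(y_\beta)=\beta(c)\text{ for all }\beta\in\mathcal L\big\}.$$
Write $\bar g\in C$ for the first coordinate of $g\in G_{\mathcal L}$.

**Definition 5 (Liftable Maps)** *A map $\alpha\in\mathrm{Hom}(C,A)$ is liftable if there is a surjective homomorphism $\varphi:G_{\mathcal L}\to P$ with $\pi(\varphi(g))=\alpha(\bar g)$ for all $g$.*

Every surjective $\beta\in\mathcal L$ is liftable, by the projection to its own coordinate. The *bias* of $\mathcal L$ is the largest absolute value of the average over $\mathcal L$ of a nontrivial character of $\mathrm{Hom}(C,A)\cong A^{2n}$.

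**Lemma 9** *There is a list $\mathcal L$ of size $2^{O(n)}$ and bias $2^{-\Omega(n)}$ with the following properties. A uniform member of $\mathcal L$ is liftable with probability $1-o(1)$. A uniform member of $\mathrm{Hom}(C,A)$ is liftable with probability at most $1/2+o(1)$.*

**Proof:** Note first that a uniform member of $\mathrm{Hom}(C,A)$ fails to be surjective with probability $O(4^{-n})$.

*Case (a).* Since $N$ is central, the commutator induces a nontrivial bi-additive map $\omega:A\times A\to N$. Let $c_1,c_1',\dots,c_n,c_n'$ be a basis of $C$, and let
$$\mathcal L=\Big\{\beta\in\mathrm{Hom}(C,A):\ \prod_{i=1}^n\omega(\beta(c_i),\beta(c_i'))=1\Big\}.$$
Let $\zeta$ be a nontrivial character of $N$, and let $\xi,\xi'$ be characters of $A$. The map $a\mapsto\zeta(\omega(a,\cdot))$ is a nonzero homomorphism. Averaging first over $a'$ therefore gives
$$\big|\mathbb E_{a,a'}\,\xi(a)\xi'(a')\zeta(\omega(a,a'))\big|\le1/2.$$
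Expand the indicator of $\mathcal L$ in the characters of $N$ and apply this bound to each of the $n$ pairs. This shows that $\mathcal L$ has density $1/p\pm2^{-n}$ and bias $O(2^{-n})$. Since the density is constant, almost all members of $\mathcal L$ are surjective, and hence liftable.

Choose $g_i,g_i'\in G_{\mathcal L}$ above $c_i,c_i'$. Then $\prod_i[g_i,g_i']$ is trivial in every coordinate. Applying a lift of $\alpha$ to this identity shows that every liftable $\alpha$ belongs to $\mathcal L$. So at most a $1/p+o(1)$ fraction of all maps are liftable.

*Case (b).* Let $\mathcal L$ consist of $2^n$ independent uniform homomorphisms. With probability $1-o(1)$ they are all surjective and, by Hoeffding's inequality, the bias is $O(\sqrt{n/2^n})$. Fix such a list.

Suppose that $\varphi$ is a surjective lift of $\alpha$. The kernel of $g\mapsto\bar g$ is a product of copies $N_\beta$ of $N$, and $\varphi$ maps it into $N$. Since $P$ is not abelian, $\varphi$ does not factor through $C$. So some $\varphi(N_\beta)$ contains an element $y\ne1$.

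Let $c\in\ker\beta$ and choose $g$ above $c$. The $\beta$-coordinate of $g$ lies in $N$, so $g$ commutes with $N_\beta$, and $\varphi(g)$ commutes with $y$. If $\alpha(c)$ generated $A$, then $\varphi(g)$ and $N$ would generate $P$, and $y$ would be central. By minimality all of $N$ would then be central, and $P$ would be abelian. Hence $\alpha(\ker\beta)\subseteq qA$.

As $\beta$ is surjective, $\ker\beta$ is a direct summand of $C$ isomorphic to $\mathbb Z_{|A|}^{2n-1}$. A uniform $\alpha$ maps it into $qA$ with probability $q^{1-2n}$. By a union bound, a uniform $\alpha$ is liftable with probability at most $2^nq^{1-2n}=o(1)$. ■

Fix this list and let $G=G_{\mathcal L}$. For $\alpha\in\mathrm{Hom}(C,A)$, let $f_\alpha:G\to H$ be the randomized function for which $f_\alpha(g)$ is uniform in $\pi^{-1}(\alpha(\bar g))\setminus\{1\}$.

**Lemma 10** *Let $\alpha$ be surjective. If $\alpha$ is liftable then $\mathrm{agr}_G(f_\alpha)=1/|N|$. Otherwise $\mathrm{agr}_G(f_\alpha)\le1/|N|-|H|^{-3}$.*

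**Proof:** Fix $\varphi\in\mathrm{Hom}(G,H)$. It can agree with $f_\alpha$ only on the subgroup
$$U=\{g:\varphi(g)\in P\text{ and }\pi(\varphi(g))=\alpha(\bar g)\}.$$
At $g\in U$, the probability of agreement is $1/|N|$ if $\varphi(g)\notin N$. It is $1/(|N|-1)$ if $\varphi(g)\in N\setminus\{1\}$, and $0$ if $\varphi(g)=1$. Let $P_1=\varphi(U)$. Averaging over $P_1$ gives
$$\mathrm{agr}_G(f_\alpha,\varphi)=\frac{|U|}{|G|}\left(\frac1{|N|}-\frac{|N|-|P_1\cap N|}{|P_1|\,|N|\,(|N|-1)}\right).$$
This equals $1/|N|$ when $U=G$ and $N\subseteq P_1$, and is at most $1/|N|-|H|^{-3}$ otherwise. Since $\alpha$ is surjective, these two conditions say exactly that $\varphi$ is a surjective lift of $\alpha$. ■

**Proof of Theorem 5:** Turn $f_\alpha$ into an ordinary function by evaluating it once at every point. There are at most $|H|^{\log|G|}$ homomorphisms. By Hoeffding's inequality, with probability $1-o(1)$ all their agreements change by $o(1)$. A query to the resulting function can be simulated with one query to $\alpha$.

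Suppose a $\delta$-approximation algorithm makes $k$ queries. Repeating it a constant number of times raises its success probability to $0.99$. By Lemma 10 we obtain a test that makes $k'=O(k)$ queries to $\alpha$ and decides liftability of a surjective $\alpha$ with probability at least $0.99-o(1)$. By Lemma 9, for large $n$ this test distinguishes a uniform member of $\mathcal L$ from a uniform member of $\mathrm{Hom}(C,A)$ with advantage at least $0.4$.

Fix the coins of the test so that this advantage is retained. The resulting decision tree has at most $|A|^{k'}$ leaves. The maps that reach a given leaf, if there are any, form a coset of a subgroup of $\mathrm{Hom}(C,A)$. The indicator of a coset has Fourier $\ell_1$-norm 1, so its probabilities under the two distributions differ by at most the bias of $\mathcal L$.

Hence $|A|^{k'}2^{-\Omega(n)}\ge0.4$, and $k=\Omega(n)$. Finally, $|G|=|C|\cdot|N|^{|\mathcal L|}$, so $\log\log|G|=O(n)$. ■

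## References

[BBW18] L. Babai, T. Black, and A. Wuu. List-decoding homomorphism codes with arbitrary codomains. In *Proceedings of RANDOM*, 2018.

[BCH+96] M. Bellare, D. Coppersmith, J. Håstad, M. Kiwi, and M. Sudan. Linearity testing in characteristic two. *IEEE Transactions on Information Theory*, 42(6), 1996.

[BCLR08] M. Ben-Or, D. Coppersmith, M. Luby, and R. Rubinfeld. Non-abelian homomorphism testing, and distributions close to their self-convolutions. *Random Structures and Algorithms*, 32(1), 2008.

[BLR93] M. Blum, M. Luby, and R. Rubinfeld. Self-testing/correcting with applications to numerical problems. *JCSS*, 47(3), 1993.

[CS26] G. Carenini and C. Seth. Testing implies distance estimation with polynomial loss. arXiv:2611.04276, 2026.

[Del78] P. Delsarte. Bilinear forms over a finite field, with applications to coding theory. *Journal of Combinatorial Theory A*, 25(3), 1978.

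[DGKS08] I. Dinur, E. Grigorescu, S. Kopparty, and M. Sudan. Decodability of group homomorphisms beyond the Johnson bound. In *Proceedings of STOC*, 2008.

[FF06] E. Fischer and L. Fortnow. Tolerant versus intolerant testing for Boolean properties. *Theory of Computing*, 2, 2006.

[FN07] E. Fischer and I. Newman. Testing versus estimation of graph properties. *SIAM Journal on Computing*, 37(2), 2007.

[Gab85] E. Gabidulin. Theory of codes with maximum rank distance. *Problems of Information Transmission*, 21(1), 1985.

[GGMT25] W. T. Gowers, B. Green, F. Manners, and T. Tao. On a conjecture of Marton. *Annals of Mathematics*, 201(2), 2025.

[GKS06] E. Grigorescu, S. Kopparty, and M. Sudan. Local decoding and testing for homomorphisms. In *Proceedings of RANDOM*, 2006.

[GL89] O. Goldreich and L. Levin. A hard-core predicate for all one-way functions. In *Proceedings of STOC*, 1989.

[GOS+11] P. Gopalan, R. O'Donnell, R. Servedio, A. Shpilka, and K. Wimmer. Testing Fourier dimensionality and sparsity. *SIAM Journal on Computing*, 40(4), 2011.

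[HL13] H. Hatami and S. Lovett. Estimating the distance from testable affine-invariant properties. In *Proceedings of FOCS*, 2013.

[Kiw03] M. Kiwi. Algebraic testing and weight distributions of codes. *Theoretical Computer Science*, 299, 2003.

[KS09] S. Kopparty and S. Saraf. Tolerant linearity testing and locally testable codes. In *Proceedings of RANDOM*, 2009.

[MM03] G. A. Miller and H. C. Moreno. Non-abelian groups in which every subgroup is abelian. *Transactions of the AMS*, 4(4), 1903.

[MR25] T. Mittal and S. Roy. A general framework for low soundness homomorphism testing. arXiv:2509.05871, 2025.

[PRR04] M. Parnas, D. Ron, and R. Rubinfeld. Tolerant property testing and distance approximation. ECCC Report TR04-010, 2004. Journal version in *JCSS*, 72(6), 2006.

[Sam07] A. Samorodnitsky. Low-degree tests at large distances. In *Proceedings of STOC*, 2007.

[Tal94] M. Talagrand. Sharper bounds for Gaussian and empirical processes. *Annals of Probability*, 22(1), 1994.
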